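\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}
\title{A Matrix Rearrangement Inequality for Gaussian Sums and the Sharp Noncommutative Khintchine Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the noncommutative Khintchine inequality with its optimal constant, the $p$-th absolute Gaussian moment, for every real $p\ge 4$. It was known for even integers $p$. Consequently, the $p$-th Schatten moment of a Gaussian sum of matrices with prescribed singular values is largest when the summands are diagonal and equally ordered. The Khintchine inequality extends to rectangular matrices and to random signs. We also find its optimal constant for $2<p\le 3$, where it is not the Gaussian moment, the exact type~2 constant of the Schatten classes for $p\ge4$, and a tail bound of optimal order for matrix series.
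\end{abstract}

\section{Introduction}
By the Hardy-Littlewood-P\'olya rearrangement inequality~\cite{HLP}, sorting two vectors in the same order can only increase their inner product. Matrix versions are often first proved for integer exponents, where a trace can be expanded into products. For example, Carlen and Lieb~\cite{CL} proved that positive semidefinite matrices satisfy
\[
\Tr\big(B^{1/2}AB^{1/2}\big)^q\le\sum_j\lambda_j^q(A)\lambda_j^q(B)
\]
for positive integers $q$, and the rearrangement inequality of Yue~\cite{Yue} covers all real $q>0$. Carlen and Lieb were led to this inequality by a rearrangement problem for sums with random coefficients, in which the restriction to integers is much harder to remove. Its first case is the following.

\begin{thm}[Tomczak-Jaegermann~\cite{TJ}]\label{thm:TJ}
Let $A,B\in\CC^{n\times n}$ and let $p$ be a positive even integer. Then,
\[
\|A+B\|_p^p+\|A-B\|_p^p\le\sum_{j=1}^n\Big(|\sigma_j(A)+\sigma_j(B)|^p+|\sigma_j(A)-\sigma_j(B)|^p\Big).
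\]
\end{thm}

It was conjectured in~\cite{CL} that Theorem~\ref{thm:TJ} holds for all real $p>2$. Chayes~\cite{Chayes} disproved this for $2<p<3$. For $p\ge3$, it can be deduced from a recent trace inequality for two matrices due to Kumar and Meka~\cite[Theorem~9]{KM}.

For arbitrarily many summands, the basic estimate is the noncommutative Khintchine inequality of Lust-Piquard~\cite{LP}. Its optimal constant is known at the even integers. To state the result, let $g,g_1,g_2,\dots$ be independent standard real Gaussian variables and put $\gamma_p=\EE|g|^p$.

\begin{thm}[Buchholz~\cite{Bu1,Bu2}]\label{thm:Buchholz}
Let $A_1,\dots,A_N\in\CC^{n\times n}$ be Hermitian and let $p$ be a positive even integer. Then,
\[
\EE\Big\|\sum_{k=1}^N g_kA_k\Big\|_p^p\le\gamma_p\Tr\Big(\sum_{k=1}^NA_k^2\Big)^{p/2}.
\]
\end{thm}

Buchholz's proof bounds each of the $\gamma_p=(p-1)!!$ pairings in Wick's formula, so it has no meaning for other exponents. Interpolation between even integers already loses a constant for scalars, whose optimal Khintchine constants are known for all $p$~\cite{Haagerup}. To our knowledge, the optimal constant for matrices has not been determined for any $p>2$ that is not an even integer.

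Our main result removes the integrality condition on the whole range $p\ge4$.

\begin{thm}\label{thm:main}
Let $A_1,\dots,A_N\in\CC^{n\times n}$ be Hermitian and let $p\ge4$ be real. Then,
\[
\EE\Big\|\sum_{k=1}^N g_kA_k\Big\|_p^p\;\le\;\gamma_p\Tr\Big(\sum_{k=1}^NA_k^2\Big)^{p/2}\;\le\;\sum_{j=1}^n\EE\Big|\sum_{k=1}^Ng_k\sigma_j(A_k)\Big|^p .
\]
The first inequality is an equality if and only if $A_1,\dots,A_N$ commute.
\end{thm}

Some lower bound on $p$ is needed: we will see that the first inequality is false for $2<p<p_0$, where $p_0\approx3.38$ solves $\gamma_{p_0}=2$. For $p\ge6$, Theorem~\ref{thm:main} comes from a finer comparison, which sees only the eigenvalues beyond a threshold.

\begin{thm}\label{thm:threshold}
Let $A_1,\dots,A_N\in\CC^{n\times n}$ be Hermitian and let $X=\sum_k\xi_kA_k$, where the $\xi_k$ are independent standard Gaussian variables or independent uniform signs. Let $s_1,\dots,s_n$ be the eigenvalues of $\sum_kA_k^2$. Then, for any $t\ge0$,
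\[
\EE\Tr\Big(|X|\,(X^2-t^2I_n)_+^{5/2}\Big)\le15\sum_{j:\,s_j>0}s_j^3\,e^{-t^2/(2s_j)} .
\]
In the Gaussian case, equality holds if $A_1,\dots,A_N$ commute.
\end{thm}

The difficulty in both theorems is that $S=\sum_kA_k^2$ need not commute with $X$. Replacing $S$ by $\|S\|I_n$ avoids the problem, but turns $\Tr S^{p/2}$ into $n\|S\|^{p/2}$. We work instead with the two-parameter family $rX+bS-\frac{r^2}{2}I_n$. It is a function of $X$ on the axis $b=0$ and a function of $S$ on the axis $r=0$. Integration by parts gives a differential inequality in $(r,b)$, and integrating it against $e^{-b}$ over the quadrant leaves only the two axes. This proves Theorem~\ref{thm:threshold}. For $4<p<6$, the convexity used in that argument is not available. There we take $r$ imaginary and use a commutator estimate for resolvents, whose error term is cancelled exactly by the deficit in the fourth moment.

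Several ingredients come from earlier work. The integration by parts is the one behind the moment inequalities in~\cite{MJCFT,Tropp2}. Placing $X$ and a multiple of $S$ inside the same trace function is the device of the exponential moment bounds in~\cite{Oliveira,Tropp1}. The integration along a parabola was suggested by the Lieb-Thirring inequalities of Laptev and Weidl~\cite{LW}, and the passage from thresholds to powers is the argument of Aizenman and Lieb~\cite{AL}.

Section~\ref{sec:aux} collects the tools. Section~\ref{sec:main} proves Theorems~\ref{thm:main} and~\ref{thm:threshold} and extends the former to rectangular matrices and random signs. Section~\ref{sec:app} treats the best Khintchine constants (Section~\ref{sub:const}), the type of the Schatten classes (Section~\ref{sub:type}) and tail bounds (Section~\ref{sub:tail}).

\subsection{Notation}
We write $\HH_n$ for the complex Hermitian $n\times n$ matrices, $I_n$ for the identity, and $[A,B]=AB-BA$. Inequalities between Hermitian matrices refer to the positive semidefinite order. Eigenvalues $\lambda_j(\cdot)$ and singular values $\sigma_j(\cdot)$ are listed in decreasing order. The Schatten-$p$, Frobenius and operator norms are $\|\cdot\|_p$, $\fro{\cdot}$ and $\|\cdot\|$. We put $x_+=\max\{x,0\}$. Scalar functions act on Hermitian matrices through their eigenvalues, and powers are taken before traces. Finally, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs.

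\section{Auxiliary Results}\label{sec:aux}
Given $A_1,\dots,A_N\in\HH_n$, we always write
\[
S=\sum_{k=1}^NA_k^2\qquad\text{and}\qquad s_j=\lambda_j(S).
\]
We call $X=\sum_kg_kA_k$ a Gaussian sum and $X=\sum_k\varepsilon_kA_k$ a Rademacher sum. In both cases $\EE X^2=S$, and $-X$ has the same law as $X$. We will use the standard formula $\frac{d}{du}\Tr f(H(u))=\Tr\big(f'(H(u))H'(u)\big)$ for a continuously differentiable function $f$ and a smooth path $H(u)$ in $\HH_n$.

The following result is needed only to pass from Gaussian to Rademacher sums in Theorem~\ref{thm:rect}.

\begin{prop}[{Hein\"avaara~\cite{He1}, see also~\cite[Theorem~2.3]{He2}}]\label{prop:He}
For any $D,A\in\HH_n$, there is a positive measure $\mu$ on $\RR^2$ such that, for all $p>0$ and $y\in\RR$,
\[
\|D+yA\|_p^p=p(p+1)\int_{\RR^2}|\alpha+y\beta|^p\,d\mu(\alpha,\beta).
\]
\end{prop}

We also need three lemmas. The first is a form of the mean value trace inequality of~\cite{MJCFT}.

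\begin{lem}\label{lem:ibp}
Let $h,w:\RR\to\RR$ be continuous functions of polynomial growth such that
\begin{equation}\label{eq:hw}
\frac{h(x)-h(y)}{x-y}\le\frac{w(x)+w(y)}{2}\qquad\forall x\ne y .
\end{equation}
Let $X$ be a Gaussian or Rademacher sum. Then, for any $D\in\HH_n$ and $r>0$,
\[
\EE\Tr\big(X\,h(D+rX)\big)\le r\,\EE\Tr\big(S\,w(D+rX)\big).
\]
Condition~\eqref{eq:hw} holds with $w=h'$ whenever $h'$ is convex.
\end{lem}

\begin{proof}
Let $H^+,H^-\in\HH_n$ have orthonormal eigenvectors $u_j,v_l$ with eigenvalues $x_j,y_l$, respectively. Since $u_j^*(H^+-H^-)v_l=(x_j-y_l)u_j^*v_l$, condition~\eqref{eq:hw} gives
\begin{align*}
\Tr\big((H^+-H^-)(h(H^+)-h(H^-))\big)&=\sum_{j,l}(x_j-y_l)\big(h(x_j)-h(y_l)\big)|u_j^*v_l|^2\\
&\le\tfrac12\sum_{j,l}(x_j-y_l)^2\big(w(x_j)+w(y_l)\big)|u_j^*v_l|^2\\
&=\tfrac12\Tr\big((H^+-H^-)^2(w(H^+)+w(H^-))\big).
\end{align*}
Suppose that $X$ is a Rademacher sum. Fix all signs except $\varepsilon_k$ and let $H^\pm$ be the value of $D+rX$ at $\varepsilon_k=\pm1$, so that $H^+-H^-=2rA_k$. Dividing by $4r$ and averaging over the other signs, we get
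\[
\EE\Tr\big(\varepsilon_kA_k\,h(D+rX)\big)\le r\,\EE\Tr\big(A_k^2\,w(D+rX)\big).
\]
Summing over $k$ proves the inequality.

For a Gaussian sum, apply this with each $A_k$ replaced by $m$ copies of $A_k/\sqrt m$, which leaves $S$ unchanged, and let $m\to\infty$. The expectations converge by the central limit theorem, because all moments are bounded uniformly in $m$. The last assertion holds because the mean of a convex function over an interval is at most the mean of its values at the endpoints.
\end{proof}

The second lemma measures the deficit in the fourth and sixth moments.

\begin{lem}\label{lem:wick}
Let $X$ be a Gaussian sum and let $\kappa=\sum_{k,l}\fro{[A_k,A_l]}^2=\sum_k\EE\fro{[A_k,X]}^2$. Then,
\[
\EE\Tr X^4=3\Tr S^2-\frac\kappa2\qquad\text{and}\qquad\EE\Tr X^6\le15\Tr S^3-\frac52\sum_{k,l}\fro{S^{1/2}[A_k,A_l]}^2 .
\]
In particular, if $\EE\Tr X^4=3\Tr S^2$ or $\EE\Tr X^6=15\Tr S^3$, then $A_1,\dots,A_N$ commute.
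\end{lem}

\begin{proof}
By Wick's formula,
\[
\EE X^4=S^2+\sum_kA_kSA_k+\sum_{k,l}(A_kA_l)^2=S^2+2\sum_kA_kSA_k-\frac12\sum_{k,l}[A_k,A_l][A_k,A_l]^* .
\]
Taking the trace gives the identity. Lemma~\ref{lem:ibp} with $h(x)=x^5$ gives $\EE\Tr X^6\le5\Tr(S\,\EE X^4)$, and $\sum_k\Tr(SA_kSA_k)\le\sum_k\Tr(S^2A_k^2)=\Tr S^3$ by the Cauchy-Schwarz inequality. This proves the bound on the sixth moment. For the last assertion, note that the range of every $A_k$ lies in the range of $S$, on which $S^{1/2}$ is injective.
\end{proof}

The third lemma is the key estimate for $4<p<6$. It relies on the fact that the matrix $S$ in the resolvent is the second moment of $X$.

\begin{lem}\label{lem:resolvent}
Let $X$ be a random element of $\HH_n$ with $\EE\|X\|^2<\infty$, and let $S=\EE X^2$ and $b>0$. Write
\[
(I_n+bS-\ii X)^{-1}=P+\ii Q\qquad\text{with }P,Q\in\HH_n .
\]
Then, for any deterministic $A\in\HH_n$,
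\[
\EE\fro{[A,Q]}^2\le\EE\fro{[A,X]}^2 .
\]
\end{lem}

\begin{proof}
Let $B=I_n+bS$ and $R=(B-\ii X)^{-1}$. Since $B\ge I_n$, the inverse exists and $\|R\|\le1$. Moreover, $P=\frac12(R+R^*)=R^*BR$, so
\begin{equation}\label{eq:P}
R^*R\le P\le I_n .
\end{equation}
Adding and subtracting the identities $(B-\ii X)(P+\ii Q)=I_n$ and $(B+\ii X)(P-\ii Q)=I_n$ gives
\begin{equation}\label{eq:PQ}
XQ=I_n-BP,\qquad XP=BQ,\qquad\text{and hence}\qquad Q=PXB^{-1}.
\end{equation}

The map $\delta(Y)=\ii[A,Y]$ is a derivation that preserves $\HH_n$ and commutes with $\EE$. Put
\[
K=\delta(X),\qquad Z=\delta(Q),\qquad L=\delta(B)=b\,\EE(XK+KX).
\]
Taking imaginary parts in $\delta(R)=-R(L-\ii K)R$ yields
\[
Z=PKP-QKQ-PLQ-QLP .
\]
Define the Hermitian matrices
\[
U=PZP-QZQ,\qquad V=PZQ+QZP,\qquad\bar V=\EE V,\qquad W=U-b(X\bar V+\bar VX).
\]
The matrices $Z$, $U$ and $V$ are bounded, and
\[
\EE\fro Z^2=\EE\Tr(UK)-\Tr(\bar VL)=\EE\Tr(WK).
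\]
By the Cauchy-Schwarz inequality, it therefore suffices to show that $\EE\fro W^2\le\EE\fro Z^2$.

From~\eqref{eq:PQ} we have $XU=BV-ZQ$. Also, $\EE\fro{X\bar V+\bar VX}^2\le4\,\EE\fro{X\bar V}^2=4\Tr(S\bar V^2)$. Hence,
\begin{align*}
\EE\fro W^2&\le\EE\fro U^2-4b\re\EE\Tr(XU\bar V)+4b^2\Tr(S\bar V^2)\\
&=\EE\fro U^2-4b\fro{\bar V}^2+4b\re\EE\Tr(ZQ\bar V)\\
&=\EE\fro U^2-2b\fro{\bar V}^2+4b\re\EE\Tr\big((I_n-P)ZQ\bar V\big)\\
&\le\EE\fro U^2+\EE\fro{(I_n-P)Z}^2+4b^2\,\EE\fro{Q\bar V}^2-2b\fro{\bar V}^2,
\end{align*}
where the second line uses $B-bS=I_n$ and the third uses $\re\EE\Tr(PZQ\bar V)=\frac12\fro{\bar V}^2$.

The last two terms have a non-positive sum. Indeed, by~\eqref{eq:P}, \eqref{eq:PQ} and the bound $s/(1+bs)^2\le1/(4b)$ for $s\ge0$,
\[
\EE\fro{Q\bar V}^2\le\EE\fro{XB^{-1}\bar V}^2=\Tr\big(\bar VB^{-1}SB^{-1}\bar V\big)\le\frac1{4b}\fro{\bar V}^2 .
\]
For the first two terms, observe that $RZR=U+\ii V$, so $\fro U\le\fro{RZR}\le\fro{RZ}$. Using~\eqref{eq:P} again,
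\[
\fro U^2+\fro{(I_n-P)Z}^2\le\Tr(ZPZ)+\Tr\big(Z(I_n-P)Z\big)=\fro Z^2 .
\]
Thus $\EE\fro W^2\le\EE\fro Z^2$, as required.
\end{proof}

\section{Main Results}\label{sec:main}
We begin with the threshold inequality. Write $F_t(x)=|x|(x^2-t^2)_+^{5/2}$. For $s>0$, the substitution $y=x^2-t^2$ gives
\begin{equation}\label{eq:scalarF}
\EE F_t(\sqrt s\,g)=\frac{e^{-t^2/(2s)}}{\sqrt{2\pi s}}\int_0^\infty y^{5/2}e^{-y/(2s)}\,dy=15\,s^3e^{-t^2/(2s)} .
\end{equation}
Thus Theorem~\ref{thm:threshold} states that
\begin{equation}\label{eq:threshold}
\EE\Tr F_t(X)\le\sum_{j=1}^n\EE F_t(\sqrt{s_j}\,g).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For $r,b\ge0$, define
\[
M=rX+bS-\frac{r^2+t^2}{2}I_n,\qquad\Phi(r,b)=\frac13\EE\Tr M_+^3,\qquad\Psi(r,b)=\EE\Tr M_+^2 .
\]
We have $M\le(\|X\|^2+b\|S\|-r^2/4)I_n$. Hence $\|M_+\|\le\|X\|^2+b\|S\|$, and $M_+=0$ once $r^2\ge4(\|X\|^2+b\|S\|)$. These bounds justify the interchanges of derivatives, integrals and expectations below, and they show that $\Phi(r,b)\to0$ as $r\to\infty$.

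Differentiating,
\[
\partial_r\Phi=\EE\Tr(XM_+^2)-r\Psi\qquad\text{and}\qquad\partial_b\Psi=2\,\EE\Tr(SM_+).
\]
The function $h(x)=x_+^2$ has a convex derivative, so Lemma~\ref{lem:ibp} gives $\EE\Tr(XM_+^2)\le2r\,\EE\Tr(SM_+)$. Therefore,
\[
\partial_r\big(e^{-b}\Phi\big)\le re^{-b}(\partial_b\Psi-\Psi)=\partial_b\big(re^{-b}\Psi\big).
\]
Integrating over the quadrant $r,b>0$, we obtain
\begin{equation}\label{eq:axes}
\int_0^\infty r\,\Psi(r,0)\,dr\le\int_0^\infty e^{-b}\,\Phi(0,b)\,db .
\end{equation}
The right-hand side equals
\[
\frac13\sum_{j=1}^n\int_0^\infty e^{-b}\Big(bs_j-\frac{t^2}2\Big)_+^3db=2\sum_{j:\,s_j>0}s_j^3\,e^{-t^2/(2s_j)} .
\]
On the left-hand side, an eigenvalue $x\le t$ of $X$ contributes nothing. An eigenvalue $x>t$ contributes, with $\rho=\sqrt{x^2-t^2}$,
\[
\int_0^\infty r\Big(rx-\frac{r^2+t^2}2\Big)_+^2dr=\frac14\int_{-\rho}^{\rho}(x+y)(\rho^2-y^2)^2\,dy=\frac4{15}x\rho^5=\frac4{15}F_t(x).
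\]
Since $X$ and $-X$ have the same law, the left-hand side of~\eqref{eq:axes} equals $\frac2{15}\EE\Tr F_t(X)$. This proves the inequality.

If the $A_k$ commute, then a Gaussian sum is diagonal in a fixed basis, and its diagonal entries are centered Gaussian variables with variances $s_1,\dots,s_n$. Equality then follows from~\eqref{eq:scalarF}.
\end{proof}

For $4<p<6$, we need an analogue of~\eqref{eq:threshold} for a function that behaves like $x^6$ near zero and like $x^4$ at infinity. Throughout the rest of this section, $c=c(r)=1+r^2/2$. Taking $c$ as the variable of integration, we find
\begin{equation}\label{eq:beta}
\int_0^\infty\frac{r^3}{c^3}\,dr=1,\qquad\int_0^\infty\frac{r^3}{c^4}\,dr=\int_0^\infty\frac{r^5}{c^5}\,dr=\frac13,\qquad\int_0^\infty\frac{r^7}{c^7}\,dr=\frac2{15}.
\end{equation}
With $z=r^2x^2/c^2$, define
\[
\psi(x)=\int_0^\infty\frac rc\cdot\frac z{1+z}\,dr\qquad\text{and}\qquad f(x)=\int_0^\infty\frac rc\cdot\frac{z^3}{1+z}\,dr .
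\]
Since $\frac{z^3}{1+z}=\frac z{1+z}-z+z^2$, it follows from~\eqref{eq:beta} that
\begin{equation}\label{eq:f}
f(x)=\psi(x)-x^2+\frac{x^4}3,\qquad\text{and}\qquad0<f(x)\le\min\Big\{\frac{2x^6}{15},\frac{x^4}3\Big\}\quad\forall x\ne0 .
\end{equation}

\begin{prop}\label{prop:f}
Let $X$ be a Gaussian sum. Then,
\[
\EE\Tr f(X)\le\sum_{j=1}^n\EE f(\sqrt{s_j}\,g).
\]
\end{prop}

\begin{proof}
For $r,b\ge0$, let $M=cI_n+bS-\ii rX$ and $R=M^{-1}=P+\ii Q$ with $P,Q\in\HH_n$. Define
\[
\Phi(r,b)=\EE\log|\det(M/c)|\qquad\text{and}\qquad\Psi(r,b)=\EE\re\Tr R .
\]
We have $\|R\|\le1/c$, which justifies the differentiations below. The singular values of $M/c$ lie between $1$ and $1+(b\|S\|+r\|X\|)/c$, so
\begin{equation}\label{eq:decay}
0\le\Phi(r,b)\le\frac nc\big(b\|S\|+r\,\EE\|X\|\big).
\end{equation}

Let $r,b>0$. Since $\partial R/\partial g_k=\ii rRA_kR$, Gaussian integration by parts gives
\[
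\partial_r\Phi=\EE\re\Tr\big((rI_n-\ii X)R\big)-\frac{nr}c=r\Psi-\frac{nr}c+r\sum_k\EE\re\Tr(A_kR)^2 .
\]
Next, $2\Tr(A_k^2R^2)-2\Tr(A_kR)^2=\Tr(\ii[A_k,R])^2$. The real part of the last trace is $\fro{[A_k,P]}^2-\fro{[A_k,Q]}^2$. Together with $\partial_b\Psi=-\EE\re\Tr(SR^2)$, this yields
\begin{equation}\label{eq:exact}
\partial_r\Phi=r(\Psi-\partial_b\Psi)-\frac{nr}c+\frac r2\sum_k\EE\Big(\fro{[A_k,Q]}^2-\fro{[A_k,P]}^2\Big).
\end{equation}
With $\tilde X=rX/c$ and $\tilde b=bc/r^2$, we have $cR=(I_n+\tilde b\,\EE\tilde X^2-\ii\tilde X)^{-1}$. Lemma~\ref{lem:resolvent} therefore gives $\EE\fro{[A_k,Q]}^2\le r^2c^{-4}\,\EE\fro{[A_k,X]}^2$. With $\kappa$ as in Lemma~\ref{lem:wick}, we conclude that
\begin{equation}\label{eq:diffineq}
\partial_r\Phi\le r(\Psi-\partial_b\Psi)-\frac{nr}c+\frac{\kappa r^3}{2c^4}.
\end{equation}

Multiply~\eqref{eq:diffineq} by $e^{-b}$ and integrate over $b>0$. Since $\int_0^\infty e^{-b}(\Psi-\partial_b\Psi)\,db=\Psi(r,0)$,
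\[
\frac d{dr}\int_0^\infty e^{-b}\Phi(r,b)\,db\le-\Big(\frac{nr}c-r\Psi(r,0)\Big)+\frac{\kappa r^3}{2c^4}.
\]
An eigenvalue $x$ of $X$ contributes $\frac rc-\re\frac r{c-\ii rx}=\frac rc\cdot\frac z{1+z}$ to the expression in parentheses. Integrating over $r>0$ and using~\eqref{eq:beta} and~\eqref{eq:decay}, we arrive at
\[
\EE\Tr\psi(X)\le\int_0^\infty e^{-b}\Tr\log(I_n+bS)\,db+\frac\kappa6 .
\]
By Lemma~\ref{lem:wick}, $\EE\Tr(\frac13X^4-X^2)=\Tr(S^2-S)-\frac\kappa6$. When this is added to the last display, the terms in $\kappa$ cancel, and~\eqref{eq:f} gives
\[
\EE\Tr f(X)\le\sum_{j=1}^n\varphi(s_j),\qquad\text{where}\qquad\varphi(s)=\int_0^\infty e^{-b}\log(1+bs)\,db-s+s^2 .
\]

The only inequality in this argument is the step from~\eqref{eq:exact} to~\eqref{eq:diffineq}. It is an equality when $n=1$, because all commutators then vanish. Taking $n=N=1$ and $A_1=\sqrt s$ shows that $\varphi(s)=\EE f(\sqrt s\,g)$, which finishes the proof.
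\end{proof}

Theorem~\ref{thm:main} now follows by integrating over scales.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X=\sum_kg_kA_k$. The first inequality reads
\begin{equation}\label{eq:goal}
\EE\Tr|X|^p\le\sum_{j=1}^n\EE|\sqrt{s_j}\,g|^p .
\end{equation}
For $p=4$ and $p=6$, it is contained in Lemma~\ref{lem:wick}. For $p>6$, we have
\[
\int_0^\infty F_t(x)\,t^{p-7}\,dt=|x|^p\int_0^1(1-u^2)^{5/2}u^{p-7}\,du,
\]
and the last integral is positive and finite. Integrating~\eqref{eq:threshold} against $t^{p-7}\,dt$ thus gives~\eqref{eq:goal}. For $4<p<6$, we have
\[
\int_0^\infty f(\tau x)\,\tau^{-p-1}\,d\tau=|x|^p\int_0^\infty f(u)\,u^{-p-1}\,du,
\]
and the last integral is positive and finite by~\eqref{eq:f}. Applying Proposition~\ref{prop:f} to $\tau X$ and integrating against $\tau^{-p-1}\,d\tau$ gives~\eqref{eq:goal} again.

If the $A_k$ commute, then simultaneous diagonalization shows that~\eqref{eq:goal} is an equality. Conversely, suppose that it is an equality. If $p>6$, then by continuity~\eqref{eq:threshold} is an equality for every $t\ge0$, and $t=0$ gives equality for the exponent $6$. If $4<p<6$, then Proposition~\ref{prop:f} is an equality for $\tau X$ for every $\tau>0$. Since $\tau^{-4}f(\tau x)$ increases to $x^4/3$ as $\tau\to\infty$, we get equality for the exponent $4$. In every case, Lemma~\ref{lem:wick} shows that the $A_k$ commute.

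Finally, by Ky Fan's inequalities (see~\cite{Bhatia}), the vector $(s_j)_j$ is majorized by $\big(\sum_k\sigma_j^2(A_k)\big)_j$. As $s\mapsto s^{p/2}$ is convex,
\begin{equation}\label{eq:fan}
\gamma_p\Tr S^{p/2}\le\gamma_p\sum_{j=1}^n\Big(\sum_{k=1}^N\sigma_j^2(A_k)\Big)^{p/2}=\sum_{j=1}^n\EE\Big|\sum_{k=1}^Ng_k\sigma_j(A_k)\Big|^p,
\end{equation}
which is the second inequality.
\end{proof}

The result carries over to rectangular matrices and to random signs. For $Y_1,\dots,Y_N\in\CC^{m\times n}$, put
\[
S_{\mathrm r}=\sum_{k=1}^NY_kY_k^*\qquad\text{and}\qquad S_{\mathrm c}=\sum_{k=1}^NY_k^*Y_k .
\]

\begin{thm}\label{thm:rect}
Let $Y_1,\dots,Y_N\in\CC^{m\times n}$ and let $p\ge4$ be real. Then,
\begin{align*}
\EE\Big\|\sum_{k=1}^N\varepsilon_kY_k\Big\|_p^p\le\EE\Big\|\sum_{k=1}^Ng_kY_k\Big\|_p^p&\le\frac{\gamma_p}2\Big(\Tr S_{\mathrm r}^{p/2}+\Tr S_{\mathrm c}^{p/2}\Big)\\
&\le\sum_{j=1}^{\min\{m,n\}}\EE\Big|\sum_{k=1}^Ng_k\sigma_j(Y_k)\Big|^p .
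\end{align*}
\end{thm}

\begin{proof}
Consider the Hermitian dilations
\begin{equation}\label{eq:dilation}
A_k=\begin{pmatrix}0&Y_k\\Y_k^*&0\end{pmatrix},\qquad\text{for which}\qquad S=\begin{pmatrix}S_{\mathrm r}&0\\0&S_{\mathrm c}\end{pmatrix}.
\end{equation}
For real $\xi_k$, we have $\|\sum_k\xi_kA_k\|_p^p=2\|\sum_k\xi_kY_k\|_p^p$. The second inequality is therefore a case of Theorem~\ref{thm:main}. The third follows by applying the argument of~\eqref{eq:fan} to $S_{\mathrm r}$ and to $S_{\mathrm c}$.

For the first inequality, we replace the signs by Gaussian variables one at a time. It suffices to show that $\EE\|D+\varepsilon_1A\|_p^p\le\EE\|D+gA\|_p^p$ for Hermitian $D$ and $A$. By Proposition~\ref{prop:He}, we may take $D=\alpha$ and $A=\beta$ to be real numbers, in which case the comparison is classical~\cite{Eaton}. Indeed, $\chi(y)=|\alpha+y\beta|^p+|\alpha-y\beta|^p$ has an even convex second derivative. Hence $\chi'(y)/y$, which is the mean of $\chi''$ over $[0,y]$, is non-decreasing for $y>0$. So $u\mapsto\chi(\sqrt u)$ is convex, and Jensen's inequality gives $\chi(1)\le\EE\chi(|g|)$.
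\end{proof}

\section{Applications}\label{sec:app}

\subsection{Best Constants in the Noncommutative Khintchine Inequality}\label{sub:const}
Let $(\xi_k)$ be either $(g_k)$ or $(\varepsilon_k)$. For $p>2$, let $K_p$ be the smallest constant such that
\[
\EE\Big\|\sum_{k=1}^N\xi_kY_k\Big\|_p^p\le K_p\max\Big\{\Tr S_{\mathrm r}^{p/2},\,\Tr S_{\mathrm c}^{p/2}\Big\}
\]
for all $N,m,n$ and all $Y_1,\dots,Y_N\in\CC^{m\times n}$. For real scalars, the best constant is $\gamma_p$ for every $p>2$~\cite{Haagerup}. For matrices, there is a second regime.

\begin{coro}\label{coro:const}
For both Gaussian variables and random signs,
\[
K_p=\begin{cases}2,&\text{if }2<p\le3,\\ \gamma_p,&\text{if }p\ge4,\end{cases}
\]
and $\max\{2,\gamma_p\}\le K_p\le p-1$ if $3<p<4$.
\end{coro}

\begin{proof}
The scalars $Y_k=N^{-1/2}$ with $N\to\infty$ show that $K_p\ge\gamma_p$. Together with Theorem~\ref{thm:rect}, this settles $p\ge4$.

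Next, let $e_0,\dots,e_N$ be the standard basis of $\RR^{N+1}$ and let $Y_k=e_0e_k^*+e_ke_0^*$. The sum $\sum_k\xi_kY_k$ has the eigenvalues $\pm(\sum_k\xi_k^2)^{1/2}$, so its $p$-th Schatten moment is at least $2N^{p/2}$. On the other hand, $S_{\mathrm r}=S_{\mathrm c}=\Diag(N,1,\dots,1)$. Hence $K_p\ge2N^{p/2}/(N^{p/2}+N)$, which tends to $2$ for every $p>2$.

It remains to show that $K_p\le C:=\max\{2,p-1\}$ for $2<p<4$. Let $\theta=p-2$, $h(x)=\sgn(x)|x|^{\theta+1}$ and $w(x)=C|x|^\theta$. We check~\eqref{eq:hw}. If $\theta\ge1$, then $w=h'$ is convex. If $\theta<1$ and $x>y>0$, then
\[
(x-y)(x^\theta+y^\theta)-(x^{\theta+1}-y^{\theta+1})=(xy)^\theta(x^{1-\theta}-y^{1-\theta})\ge0,
\]
and the case of two negative numbers follows by symmetry. If $xy\le0$, the difference quotient of $h$ is a weighted mean of $|x|^\theta$ and $|y|^\theta$. Thus~\eqref{eq:hw} holds.

Let $X=\sum_k\xi_kA_k$ with $A_k$ as in~\eqref{eq:dilation}, and let $v_j$ be orthonormal eigenvectors of $S$. Since $\theta<2$, Jensen's inequality gives $\EE\,v_j^*|X|^\theta v_j\le(\EE\,v_j^*X^2v_j)^{\theta/2}=s_j^{\theta/2}$. By Lemma~\ref{lem:ibp},
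\[
\EE\Tr|X|^p\le C\sum_js_j\,\EE\,v_j^*|X|^\theta v_j\le C\Tr S^{p/2}.
\]
Dividing by $2$ gives $K_p\le C$.
\end{proof}

The matrices $e_0e_k^*+e_ke_0^*$ are real symmetric. They show that the first inequality of Theorem~\ref{thm:main} fails whenever $p>2$ and $\gamma_p<2$, as announced in the introduction.

\subsection{Type of the Schatten Classes}\label{sub:type}
Tomczak-Jaegermann~\cite{TJ} proved that the Schatten-$p$ class has type~2 for $2\le p<\infty$. The uniform smoothness inequality of Ball, Carlen and Lieb~\cite{BCL} gives the constant $\sqrt{p-1}$ in the estimate below. For $p\ge4$, the best constant turns out to be that of the real line.

\begin{coro}\label{coro:type}
Let $Y_1,\dots,Y_N\in\CC^{m\times n}$, let $p\ge4$ be real, and let $(\xi_k)$ be $(g_k)$ or $(\varepsilon_k)$. Then,
\[
\Big(\EE\Big\|\sum_{k=1}^N\xi_kY_k\Big\|_p^p\Big)^{1/p}\le\gamma_p^{1/p}\Big(\sum_{k=1}^N\|Y_k\|_p^2\Big)^{1/2},
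\]
and $\gamma_p^{1/p}$ cannot be replaced by a smaller constant independent of $N$.
\end{coro}

\begin{proof}
By Theorem~\ref{thm:rect}, the $p$-th power of the left-hand side is at most $\gamma_p\sum_j\big(\sum_k\sigma_j^2(Y_k)\big)^{p/2}$. By the triangle inequality in $\ell^{p/2}$, this is at most $\gamma_p\big(\sum_k\|Y_k\|_p^2\big)^{p/2}$. The scalars $Y_k=N^{-1/2}$ show that the constant is optimal.
\end{proof}

\subsection{Tail Bounds for Matrix Series}\label{sub:tail}
Let $\nu=\|S\|$. The standard bound for a Gaussian or Rademacher sum in $\HH_n$ is $\Pr(\|X\|\ge u)\le2ne^{-u^2/(2\nu)}$, see~\cite{Oliveira,Tropp1}. In Bernstein-type bounds, the dimension $n$ can be replaced by a multiple of $\Tr S/\nu$~\cite{Minsker}. Already for $n=1$, exponential bounds miss the factor $\sqrt\nu/u$ in the Gaussian tail, which Pinelis~\cite{Pinelis} recovered for scalar Rademacher sums. Theorem~\ref{thm:threshold} recovers this factor for matrices, together with the smaller dimension parameter $\Tr S^3/\nu^3\le\Tr S/\nu$.

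\begin{coro}\label{coro:tail}
Let $X$ be a Gaussian or Rademacher sum in $\HH_n$ with $\nu=\|S\|>0$. Then, for any $u\ge\sqrt{5\nu}$,
\[
\Pr\big(\|X\|\ge u\big)\le3.3\,\frac{\Tr S^3}{\nu^3}\cdot\frac{\sqrt\nu}{u}\,e^{-u^2/(2\nu)} .
\]
\end{coro}

\begin{proof}
Take $t^2=u^2-5\nu$. On the event $\|X\|\ge u$, we have $\Tr F_t(X)\ge F_t(u)=u(5\nu)^{5/2}$. By Markov's inequality and Theorem~\ref{thm:threshold},
\[
\Pr\big(\|X\|\ge u\big)\le\frac{15\,e^{-t^2/(2\nu)}\Tr S^3}{u(5\nu)^{5/2}}=15\Big(\frac e5\Big)^{5/2}\frac{\Tr S^3}{\nu^3}\cdot\frac{\sqrt\nu}u\,e^{-u^2/(2\nu)},
\]
and $15(e/5)^{5/2}<3.3$.
\end{proof}

For $X=\Diag(g_1,\dots,g_n)$, the probability is asymptotic to $\sqrt{2/\pi}\,nu^{-1}e^{-u^2/2}$ as $u\to\infty$. The numerical constant in Corollary~\ref{coro:tail} is thus optimal up to a factor smaller than $4.2$.

\section{Conclusion}
For every real $p\ge4$, noncommutativity can only decrease the $p$-th Schatten moment of a Gaussian sum with a given second moment matrix. This gives a rearrangement inequality for any number of matrices and identifies the best constant in the noncommutative Khintchine inequality. Two questions are not settled here. The first is the value of $K_p$ for $3<p<4$, where Corollary~\ref{coro:const} suggests $K_p=\max\{2,\gamma_p\}$. The second is whether the rearrangement inequality holds for non-even $p$ with random signs on both sides and more than two summands. Theorem~\ref{thm:rect} bounds a Rademacher sum only by the rearranged Gaussian sum.

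\end{document}
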